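\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\SI}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\ante}{\mathrm{ante}}
\newcommand{\avg}{\mathrm{avg}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\textbf{The Cost of Pricing Online in Assignment Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
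\noindent When buyers enter an assignment game one at a time, each price must be fixed before the later competition for the house is known. We study how much stability this costs, as measured by the stability index of Martinez, Garrido-Lucero, and Grandi. If the matching is chosen by an outside procedure, and is only promised to reach a fraction $\ell$ of the optimal welfare, the best index that an online pricing rule can guarantee is exactly $\max\{\ell/2,\,\ell-1/3\}$. Thus equal splitting cannot be improved for $\ell\le 2/3$, while an optimal matching can be priced online with index $2/3$ and, in the worst case, no more. For edge weights with free disposal, the best ex-post guarantee among algorithms that are $1/2$-competitive in every realization is exactly $3/7$. Without free disposal, no randomized algorithm guarantees an ex-ante index above $1/3+2/(3e)<0.579$, even with unit weights. This rules out the value $1-1/e$ that had been suggested for vertex-weighted markets.
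\end{abstract}

\section{Introduction}

In the assignment game of Shapley and Shubik \cite{SS71}, buyers and sellers of houses form pairs, and a price divides the surplus of each pair. Prices that leave no pair wishing to deviate exist precisely when the matching maximizes social welfare. Online algorithms cannot always find such a matching, so Martinez, Garrido-Lucero, and Grandi \cite{MGG25} proposed to grade allocations by a \emph{stability index} $\J$: one minus the largest amount that a coalition can gain by leaving, in units of the optimal welfare.

They relate $\J$ to the optimality ratio $\lambda$ of the matching. If prices are chosen at the end, the best index is $\lambda$. If they must be chosen online, splitting every surplus equally gives $\lambda/2$, and under edge arrivals this factor can be forced even when $\lambda=1$. They observe that the obstruction is weaker when buyers arrive with all their valuations. Yet $\lambda/2$ is also their only general guarantee in that model, and all their positive results on stability with free disposal come from it. We determine how far this guarantee can be improved.

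\medskip
\noindent\textbf{Contributions.} All our results concern arriving buyers, with each price fixed at the time of sale and no side payments.

\smallskip
\noindent$\bullet$ Suppose that the matching decisions are made by an outside procedure, and that the pricing rule is only promised $\lambda\ge\ell$. We prove that the best possible guarantee on $\J$ is exactly
\[
\max\Bigl\{\frac{\ell}{2},\ \ell-\frac13\Bigr\}
\]
(Theorem~\ref{thm:frontier}). The tight examples have unit weights and apply to randomized rules. The second branch is attained, for arbitrary weights, by a new deterministic rule: each buyer claims one third of her marginal contribution to a fictitious market in which buyers may take two houses.

\smallskip
\noindent$\bullet$ We then let the algorithm choose both the matching and the prices. For edge weights with free disposal, we prove that the best ex-post index among algorithms with the optimal ex-post optimality ratio $1/2$ is exactly $3/7$ (Theorems~\ref{thm:greedy} and~\ref{thm:tradeoff}). The guarantee in \cite{MGG25} was $1/4$. If the welfare requirement is dropped, the best ex-post index is still below $0.469$.

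\smallskip
\noindent$\bullet$ The ex-ante index is the one case that \cite{MGG25} leaves open in the vertex-weighted model, which has no disposal. Simulations reported there point to $1-1/e$. We prove that no randomized algorithm guarantees more than $1/3+2/(3e)<0.579$, even with unit weights (Theorem~\ref{thm:ante}). We do not claim that $0.469$ or $0.579$ is tight.

\medskip
\noindent\textbf{Related work.} The closest work is \cite{MGG25}, whose model and metrics we use. Its index normalizes the subset instability of Jagadeesan et al.\ \cite{JWWJS21}.

For welfare, the optimal randomized ratio is $1-1/e$ with unit weights \cite{KVV90} and with vertex weights \cite{AGKM11}. For edge weights with free disposal \cite{FKMMP09}, \textit{Greedy} attains the optimal deterministic ratio $1/2$ \cite{FNW78,LLN01}. Randomization does better \cite{FHTZ22,BC21}, and Farhadi and Hajiaghayi \cite{FH26} recently obtained $0.6$. With equal splitting, their algorithm gives an ex-ante and average index of $0.3$, which our deterministic guarantee of $3/7$ also improves.

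Online pricing resembles online vertex cover, which generalizes ski rental \cite{WW13}. As in those problems, and as in \cite[Proposition 4.4]{MGG25}, our examples give one history two continuations that call for opposite decisions. The second phase of our ex-ante construction uses the triangular instance of Karp, Vazirani, and Vazirani \cite{KVV90}.

Our pricing rules rely on two classical facts. The value of an assignment problem is submodular in the agents of one side \cite{Sha62}, and the marginal contributions of a submodular function along an order lie in its base polytope \cite{Edm70,Sha71}. Marginal contributions to the whole market also give the buyers' largest core payoffs \cite{Leo83}. Sharing value as players arrive has been studied in online cooperative games, with participation incentives as the goal \cite{AGS25}. We are not aware of an earlier use of a doubled market to bound instability.

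\medskip
\noindent\textbf{Outline.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:pricing} solves the problem of pricing a given matching online. Section~\ref{sec:joint} treats algorithms that also choose the matching, and Section~\ref{sec:conclusions} lists open questions. Three auxiliary lemmas are proved in Appendix~\ref{sec:missing}.

\section{The Online Assignment Game}\label{sec:model}

An instance $\Gamma$ has buyers $B=\{1,\dots,n\}$, numbered in order of arrival, a finite set $S$ of sellers, and a matrix $a=(a_{i,j})$ of nonnegative generated utilities, which we also call weights. Buyer $i$ and seller $j$ are \emph{neighbors} if $a_{i,j}>0$. The instance has \emph{unit weights} if every entry is $0$ or $1$. It is \emph{vertex-weighted} if the positive entries in each seller's column are equal.

A matching is a set of disjoint buyer--seller pairs. For a set $H$ of pairs and a nonnegative matrix $r$, we write $r(H):=\sum_{(i,j)\in H}r_{i,j}$, and we let $\opt(r)$ be the largest weight of a matching. We abbreviate $\opt:=\opt(a)$ and assume $\opt>0$. We also write $x^+:=\max\{x,0\}$ and $[i]:=\{1,\dots,i\}$.

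A \emph{cover} of $r$ is a pair $(\alpha,\beta)\in\mathbb{R}_+^B\times\mathbb{R}_+^S$ with $\alpha_i+\beta_j\ge r_{i,j}$ for all $i,j$. By integrality and duality for the assignment program \cite{SS71}, $\opt(r)$ is both the largest weight of a fractional matching and the smallest value $\sum_i\alpha_i+\sum_j\beta_j$ of a cover.

\begin{definition}
An \textbf{allocation} consists of a matching $\mu$ and utilities $(u,v)$ such that $u_i+v_j=a_{i,j}$ for $(i,j)\in\mu$ and unmatched agents have utility $0$. It is \textbf{individually rational} if all utilities are nonnegative. Its \textbf{social welfare} is $\SW:=a(\mu)$, and its \textbf{optimality ratio} is $\lambda:=\SW/\opt$.
\end{definition}

Choosing a price is the same as choosing a split, since the price of a house is $v_j$ plus the seller's own valuation of it. Our algorithms are individually rational. Our impossibility results do not assume this.

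\begin{definition}[\cite{JWWJS21,MGG25}]
The \textbf{subset instability} of an allocation is
\[
\SI:=\max_{B'\subseteq B,\;S'\subseteq S}\ \max_{\text{matchings }\nu\subseteq B'\times S'}\Bigl\{a(\nu)-\sum_{i\in B'}u_i-\sum_{j\in S'}v_j\Bigr\},
\]
and its \textbf{stability index} is $\J:=1-\SI/\opt$.
\end{definition}

Taking all agents as the coalition gives $\J\le\lambda$. Call $a_{i,j}-u_i-v_j$ the \emph{deficit} of the pair $(i,j)$. Every matching $\nu$ satisfies
\begin{equation}\label{eq:deficit}
\SI\ \ge\ \sum_{(i,j)\in\nu}(a_{i,j}-u_i-v_j).
\end{equation}
For an individually rational allocation some $\nu$ attains equality, because agents not covered by $\nu$ can be dropped from the coalition.

An online algorithm knows $S$ but not $n$. When buyer $i$ arrives, it sees her row of $a$. It either leaves her unmatched for good, or matches her to a neighbor and fixes the split. Without disposal, this neighbor must be unmatched. With \emph{free disposal}, the neighbor may already be matched. The earlier sale is then canceled, and its buyer stays in the market, unmatched and with utility $0$. We allow such a replacement even if it does not increase welfare.

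Instances are fixed before the algorithm draws its random choices. Following \cite{MGG25}, $\lambda^{\post}$ and $\J^{\post}$ are the worst values over the support of the outcome, $\J^{\ante}$ is the expectation of $\J$, and $\J^{\avg}=1-\SI^{\avg}/\opt$ is the index computed from the expected utilities, which are assumed finite. We use two results of that article.

\begin{proposition}[{\cite[Propositions 3.7 and 4.2]{MGG25}}]\label{prop:known}
For every matching $\mu$, the rule \textit{Half}, which sets $u_i=v_j=a_{i,j}/2$ for $(i,j)\in\mu$, gives $\J\ge\lambda/2$. For every randomized algorithm and every instance, $\J^{\post}\le\J^{\ante}\le\J^{\avg}$.
\end{proposition}

\section{Sub-Optimality and Online Pricing}\label{sec:pricing}

In this section we isolate the loss caused by online pricing, by taking the matching decisions as part of the input.

\begin{definition}
A \textbf{scenario} is an instance together with a feasible sequence of matching decisions. A \textbf{pricing rule} is a possibly randomized online procedure that fixes the split of each sale, knowing the rows and the matching decisions up to and including the current buyer. For $\ell\in(0,1]$, let
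\[
\Phi(\ell):=\sup_{\text{pricing rules}}\ \ \inf_{\text{scenarios with }\lambda\ge\ell}\ \J^{\avg}.
\]
\end{definition}

The results of \cite{MGG25} give $\ell/2\le\Phi(\ell)\le\ell$. Our main result is the exact value.

\begin{theorem}\label{thm:frontier}
For every $\ell\in(0,1]$,
\[
\Phi(\ell)=\max\Bigl\{\frac{\ell}{2},\ \ell-\frac13\Bigr\}.
\]
The value is the same with or without free disposal, for unit, vertex, or arbitrary weights, and with $\J^{\post}$ or $\J^{\ante}$ in place of $\J^{\avg}$.
\end{theorem}

We first give the examples, and then a rule that matches them.

\subsection{Tight Examples}

A buyer with a second, unsold neighbor needs a low price to keep her from deviating. If later buyers compete for both houses, her seller needs a high price instead. The following scenarios make the two cases equally likely.

\begin{proposition}\label{prop:examples}
For every pricing rule and every rational $\ell\in(0,1]$, there is a scenario with unit weights and no disposal in which $\lambda=\ell$ and $\J^{\avg}\le\max\{\ell/2,\ell-1/3\}$.
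\end{proposition}

\begin{proof}
Fix integers $m\ge1$, $0\le k\le m$, and $z\ge0$. There are sellers $j_t,j'_t$ for $t\in[2m]$, and $z$ extra sellers. First, $z$ buyers arrive, each adjacent to her own extra seller, and are left unmatched. Then, for each $t\in[2m]$, a buyer $i_t$ adjacent to $j_t$ and $j'_t$ arrives and is matched to $j_t$. Let $x_t$ be her expected utility, so that $j_t$ has expected utility $1-x_t$.

Let $F$ be either $\{1,\dots,m\}$ or $\{m+1,\dots,2m\}$. For each $t\in F$, two more buyers arrive: $i'_t$, adjacent only to $j_t$, and $i''_t$, adjacent only to $j'_t$. The first $k$ buyers of the form $i''_t$ are matched, and all the other new buyers are left unmatched. The numbers $x_t$ do not depend on $F$, and for both choices of $F$,
\[
\SW=2m+k,\qquad \opt=3m+z.
\]

Consider the matching formed by the $z$ extra pairs, the $m-k$ unmatched pairs $(i''_t,j'_t)$, the pairs $(i'_t,j_t)$ for $t\in F$, and the pairs $(i_t,j'_t)$ for $t\notin F$. Applying \eqref{eq:deficit} to the expected utilities gives
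\[
\SI^{\avg}\ \ge\ z+(m-k)+\sum_{t\in F}x_t+\sum_{t\notin F}(1-x_t).
\]
The mean of the right-hand side over the two choices of $F$ is $z+2m-k$. One of the two scenarios therefore has
\[
\lambda=\frac{2m+k}{3m+z},\qquad \J^{\avg}\le\frac{m+k}{3m+z}.
\]
For $\ell\le2/3$, take $k=0$ and $z/m=2/\ell-3$, which gives $\lambda=\ell$ and $\J^{\avg}\le\ell/2$. For $\ell\ge2/3$, take $z=0$ and $k/m=3\ell-2$, which gives $\lambda=\ell$ and $\J^{\avg}\le\ell-1/3$.
\end{proof}

\subsection{Claims and the Doubled Market}

Our rules assign to every buyer, on arrival, the utility that she will ask for if she is matched.

\begin{definition}
An allocation \textbf{follows the claims} $q\in\mathbb{R}_+^B$ if, for every $(i,j)\in\mu$,
\[
u_i=\min\{q_i,a_{i,j}\},\qquad v_j=(a_{i,j}-q_i)^+.
\]
A \textbf{double matching} is a set $H$ of pairs in which each seller appears at most once and each buyer at most twice. We write $d_i(H)$ for the number of its pairs that contain buyer $i$.
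\end{definition}

An allocation that follows claims is individually rational. Its instability is controlled by a double matching, obtained by superposing the best deviation and part of the actual matching.

\begin{lemma}\label{lem:claims}
Suppose that an allocation with matching $\mu$ follows the claims $q$. There are a matching $\nu$ and a set $P\subseteq\mu$, with no seller in common, such that the double matching $H=\nu\cup P$ satisfies
\[
\SI+\SW\ \le\ a(H)+\sum_{i\in B}\bigl(1-d_i(H)\bigr)q_i.
\]
\end{lemma}

\begin{proof}
Let $\nu$ attain equality in \eqref{eq:deficit}, and let $B_\nu$ and $S_\nu$ be the buyers and sellers that it covers. Since $\SW$ is the sum of all utilities,
\[
\SI+\SW=a(\nu)+\sum_{i\notin B_\nu}u_i+\sum_{j\notin S_\nu}v_j.
\]
Let $P$ consist of the pairs $(i,j)\in\mu$ with $j\notin S_\nu$ and $v_j>0$, and let $B_P$ be their buyers. For these pairs $v_j=a_{i,j}-q_i$. Moreover, $u_i\le q_i$ for every buyer, matched or not. Hence
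\[
\SI+\SW\le a(\nu)+a(P)+\sum_{i\notin B_\nu}q_i-\sum_{i\in B_P}q_i.
\]
The coefficient of $q_i$ is $1-\mathbf{1}[i\in B_\nu]-\mathbf{1}[i\in B_P]=1-d_i(H)$.
\end{proof}

This suggests deriving the claims from the market in which double matchings are allowed.

\begin{definition}
For a nonnegative matrix $r$ and $X\subseteq B$, let $f_r(X)$ be the largest weight $r(H)$ of a double matching whose buyers all belong to $X$. The \textbf{doubled marginal} of buyer $i$ is
\[
\Delta_i(r):=f_r([i])-f_r([i-1])\ \ge\ 0.
\]
\end{definition}

The number $\Delta_i(r)$ depends only on the first $i$ rows of $r$. It can be computed online by solving one assignment problem per arrival, with two copies of each buyer. The next lemma is a consequence of classical results \cite{Sha62,Edm70}, and Appendix~\ref{sec:missing} includes a proof.

\begin{lemma}\label{lem:base}
For every $X\subseteq B$, we have $\sum_{i\in X}\Delta_i(r)\le f_r(X)$, with equality for $X=B$.
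\end{lemma}

Both of our algorithms rest on the following inequality.

\begin{lemma}\label{lem:key}
For every nonnegative matrix $r$ and every double matching $H$,
\[
3\,r(H)+\sum_{i\in B}\bigl(1-d_i(H)\bigr)\Delta_i(r)\ \le\ 4\,\opt(r).
\]
\end{lemma}

\begin{proof}
Write $d_i:=d_i(H)$, $X_0:=\{i:d_i=0\}$, and $X_1:=\{i:d_i\le1\}$. Buyer $i$ belongs to exactly $2-d_i$ of these two sets. Let $H_0$ and $H_1$ be double matchings that attain $f_r(X_0)$ and $f_r(X_1)$. Lemma~\ref{lem:base} and $f_r(B)\ge r(H)$ give
\[
\sum_{i\in B}(1-d_i)\Delta_i(r)=\sum_{i\in X_0}\Delta_i(r)+\sum_{i\in X_1}\Delta_i(r)-f_r(B)\le r(H_0)+r(H_1)-r(H).
\]
It remains to show that $2r(H)+r(H_0)+r(H_1)\le4\,\opt(r)$. Form the multiset of pairs consisting of $H_0$, $H_1$, and two copies of $H$. Each seller appears in it at most four times. Buyer $i$ appears at most $2d_i+2(2-d_i)=4$ times. Dividing the multiplicities by four yields a fractional matching, whose weight is at most $\opt(r)$.
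\end{proof}

\subsection{The Optimal Guarantee}

Let \textit{Third} be the pricing rule that follows the claims $q_i:=\Delta_i(a)/3$. It is deterministic and individually rational, and it runs in polynomial time. Its claims do not depend on the matching decisions.

\begin{example}
Take two sellers, and buyers who have weight $1$ with both. The first buyer could take both houses in the doubled market, so she claims $2/3$. Later buyers add nothing to that market and claim $0$. If the first two buyers are matched, their sellers receive $1/3$ and $1$.
\end{example}

\begin{proposition}\label{prop:third}
In every scenario, with arbitrary weights and with or without free disposal, \textit{Third} gives $\J\ge\lambda-1/3$.
\end{proposition}

\begin{proof}
The final allocation follows the claims $\Delta_i(a)/3$, whichever sales were canceled along the way. Lemma~\ref{lem:claims}, followed by Lemma~\ref{lem:key} with $r=a$, gives
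\[
\SI+\SW\le a(H)+\frac13\sum_{i\in B}\bigl(1-d_i(H)\bigr)\Delta_i(a)\le\frac43\,\opt.
\]
Dividing by $\opt$ gives $1-\J+\lambda\le4/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Use \textit{Half} if $\ell\le2/3$ and \textit{Third} otherwise. Both rules are deterministic, so Propositions~\ref{prop:known} and~\ref{prop:third} give the guarantee at all three levels and in all the stated models. Conversely, Proposition~\ref{prop:examples} bounds $\J^{\avg}$, and hence $\J^{\ante}$ and $\J^{\post}$, on scenarios that belong to all these models. If $\ell$ is irrational, apply it to a sequence of rationals decreasing to $\ell$.
\end{proof}

An optimal matching can thus be priced with index $1$ after all arrivals \cite{SS71}, with worst-case index $2/3$ under buyer arrivals, and with worst-case index $1/2$ under edge arrivals \cite[Propositions 3.7 and 4.4]{MGG25}.

\begin{remark}
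No single rule attains both branches of Theorem~\ref{thm:frontier}. Take unit weights and one buyer with two neighbors, matched to one of them with expected utility $x$. The guarantee $\lambda-1/3$ forces $x\ge2/3$. Now let two more buyers arrive, one adjacent to each seller, and leave them unmatched. Then $\lambda=1/2$, while $\J^{\avg}\le(1-x)/2\le1/6<\lambda/2$.
\end{remark}

\section{Online Matching with Prices}\label{sec:joint}

Worst-case competitive ratios are at most $1-1/e<2/3$ \cite{KVV90}. By Theorem~\ref{thm:frontier}, an argument that uses only the optimality ratio of the matching cannot improve on \textit{Half} in this range. We therefore turn to algorithms that choose the matching and the prices together.

\subsection{Edge Weights with Free Disposal}

We keep the matching of \textit{Greedy}, and compute doubled marginals on the part of each weight that exceeds the buyer's gain. The algorithm $\textit{Greedy}+\textit{Residual}$ maintains the weight $w_j$ of the current sale of each seller $j$, initially $0$. When buyer $i$ arrives, it proceeds as follows.

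\begin{enumerate}
\item Compute her gain $g_i:=\max_{j\in S}(a_{i,j}-w_j)^+$.
\item Define her row of the residual matrix by $r_{i,j}:=(a_{i,j}-g_i)^+$.
\item Set her claim to $q_i:=\frac37\,g_i+\frac17\,\Delta_i(r)$.
\item If $g_i>0$, match her to a seller $j$ attaining the maximum, cancel any previous sale of $j$, and set $u_i:=\min\{q_i,a_{i,j}\}$ and $w_j:=a_{i,j}$. Otherwise, leave her unmatched.
\end{enumerate}

\begin{theorem}\label{thm:greedy}
In the edge-weighted model with free disposal, the deterministic polynomial-time algorithm $\textit{Greedy}+\textit{Residual}$ gives $\lambda\ge1/2$ and $\J\ge3/7$ on every instance.
\end{theorem}

\begin{proof}
Let $w$ denote the final vector. Each $w_j$ only increases, and buyer $i$ increases $\sum_jw_j$ by $g_i$. Therefore
\begin{equation}\label{eq:greedy}
a_{i,j}\le g_i+w_j,\qquad r_{i,j}\le w_j,\qquad \sum_{i\in B}g_i=\sum_{j\in S}w_j=\SW.
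\end{equation}
In particular, $(g,w)$ is a cover of $a$ of value $2\,\SW$, which is the usual proof that $\lambda\ge1/2$.

Take $H=\nu\cup P$ from Lemma~\ref{lem:claims}, and write $d_i:=d_i(H)$. By the definition of $r$, we have $a(H)-\sum_id_ig_i\le r(H)$. Together with \eqref{eq:greedy} and Lemma~\ref{lem:key}, this gives
\begin{align}
7(\SI+\SW)&\le 7a(H)+\sum_{i\in B}(1-d_i)\bigl(3g_i+\Delta_i(r)\bigr)\notag\\
&\le 4a(H)+3\,\SW+3r(H)+\sum_{i\in B}(1-d_i)\Delta_i(r)\notag\\
&\le 4\bigl(a(H)+\opt(r)\bigr)+3\,\SW.\label{eq:seven}
\end{align}

We next show that
\begin{equation}\label{eq:uncross}
a(H)+\opt(r)\le\opt+\SW.
\end{equation}
Let $(\alpha,\beta)$ be a cover of $a$ of value $\opt$. The numbers $(\alpha_i-g_i)^+$ and $\min\{\beta_j,w_j\}$ form a cover of $r$. Indeed, if $\beta_j\ge w_j$, their sum is at least $w_j\ge r_{i,j}$. Otherwise, their sum is nonnegative and at least $\alpha_i-g_i+\beta_j\ge a_{i,j}-g_i$. Hence
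\[
\opt(r)\le\sum_{i\in B}(\alpha_i-g_i)^++\sum_{j\in S}\min\{\beta_j,w_j\}.
\]
Since $(\alpha,\beta)$ and $(g,w)$ both cover $a$, each $(i,j)\in\nu$ has $a_{i,j}\le\min\{\alpha_i,g_i\}+\max\{\beta_j,w_j\}$. Each $(i,j)\in P$ is a final sale, so $a_{i,j}=w_j\le\max\{\beta_j,w_j\}$. As $\nu$ and $P$ have no seller in common,
\[
a(H)\le\sum_{i\in B}\min\{\alpha_i,g_i\}+\sum_{j\in S}\max\{\beta_j,w_j\}.
\]
The two right-hand sides add up to $\sum_i\alpha_i+\sum_j\beta_j+\sum_jw_j=\opt+\SW$, which proves \eqref{eq:uncross}. Substituting in \eqref{eq:seven} gives $7\,\SI\le4\,\opt$, that is, $\J\ge3/7$.
\end{proof}

The constant $3/7$ cannot be improved without giving up welfare, even by changing the matching algorithm. Four sellers and five buyers suffice to show this.

\begin{theorem}\label{thm:tradeoff}
Let $\ell\in(1/3,1/2]$. In the edge-weighted model with free disposal, suppose that a randomized algorithm has $\lambda^{\post}\ge\ell$ and $\J^{\post}\ge\sigma$ on every instance. Then
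\[
\sigma\le\frac{4-5\ell}{4-\ell}.
\]
In particular, $\ell=1/2$ implies $\sigma\le3/7$.
\end{theorem}

\begin{proof}
Fix $z>2/\ell-3$, so that $z>1$ and $2/(3+z)<\ell$. We will use finitely many instances. We can therefore fix random choices for which both guarantees hold on all of them, and treat the algorithm as deterministic. The sellers are $j_1,j'_1,j_2,j'_2$. The main instance is
\[
\begin{array}{c|cccc}
 & j_1 & j'_1 & j_2 & j'_2\\ \hline
1 & 1 & 1 & 0 & 0\\
2 & 0 & 0 & 1 & 1\\
3 & z & 0 & z & 0\\
4 & 1 & 0 & 0 & 0\\
5 & 0 & 0 & 1 & 0
\end{array}
\]
where the sellers within each of the two pairs are named after the first two decisions, as follows.

Buyer $1$ must be matched, since the instance could end with her. Call her seller $j_1$. Buyer $2$ must also be matched. Otherwise, a third buyer with weight $1$ for $j_1$ alone would give $\SW=1$ and $\opt=3$, contradicting $\ell>1/3$. Call her seller $j_2$. Sellers $j'_1$ and $j'_2$ now remain unmatched for good.

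The main instance has $\opt=3+z$. If buyer $3$ is unmatched at its end, then $\SW\le2$ and $\lambda<\ell$. So she is matched on arrival, and her sale is never canceled. We may assume that she is matched to $j_1$; the other case is symmetric, since the argument does not use the order of buyers $4$ and $5$. Buyer $1$ then has utility $0$. Let $v$ be the utility of $j_1$ in the new sale, so that $u_3=z-v$.

Suppose first that the instance stops after buyer $3$, so that $\opt=2+z$. Here $u_2+v_{j_2}=1$, and the matching $\{(1,j'_1),(2,j'_2),(3,j_2)\}$ has total deficit $(2+z)-1-(z-v)=1+v$. Since $\sigma\,\opt\le\opt-\SI$,
\[
\sigma(2+z)\le1+z-v.
\]
Suppose next that all five buyers arrive. Buyer $4$ is unmatched. Seller $j_2$ ends up with buyer $2$ or buyer $5$, so $u_2+u_5+v_{j_2}=1$ in either case. The matching $\{(1,j'_1),(2,j'_2),(4,j_1),(5,j_2)\}$ has total deficit $4-1-v=3-v$. Hence
\[
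\sigma(3+z)\le z+v.
\]
Adding the two inequalities gives $\sigma\le(1+2z)/(5+2z)$. Letting $z$ decrease to $2/\ell-3$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:post}
In the edge-weighted model with free disposal, no algorithm guarantees an ex-post stability index above $(9-\sqrt{65})/2<0.469$.
\end{corollary}

\begin{proof}
Suppose that an algorithm guarantees $\sigma>1/3$. As $\J\le\lambda$, Theorem~\ref{thm:tradeoff} applies with $\ell=\min\{\sigma,1/2\}$. If $\sigma\ge1/2$, it gives the contradiction $\sigma\le3/7$. So $\ell=\sigma<1/2$, and it gives $\sigma^2-9\sigma+4\ge0$, whence $\sigma\le(9-\sqrt{65})/2$.
\end{proof}

\subsection{Vertex Weights}

In the vertex-weighted model, the best ex-post index is $1/2$ and the best average index is $1-1/e$ \cite[Table 1]{MGG25}. The ex-ante index lies between them. It is harder to secure than the average index, because the coalition is chosen after the random decisions are known. We exploit this with a market in which the houses left unsold can serve almost all the buyers.

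\begin{theorem}\label{thm:ante}
Without free disposal, if a randomized algorithm has $\J^{\ante}\ge\sigma$ on every instance with unit weights, then
\[
\sigma\le\frac13+\frac{2}{3e}<0.579.
\]
\end{theorem}

Fix an integer $L\ge2$ and a positive multiple $N$ of $L$. Put $LN$ sellers in a uniformly random order, unknown to the algorithm, and cut this order into consecutive blocks $S_1,\dots,S_L$ of size $N$. Buyers arrive in two phases.

\smallskip
\noindent$\bullet$ The \emph{first phase} has rounds $t=1,\dots,L$. In round $t$, there arrive $b_t:=N(1-t/L)$ buyers, each adjacent to all of $R_t:=S_t\cup\dots\cup S_L$.

\smallskip
\noindent$\bullet$ The \emph{second phase} treats the blocks in turn. For block $S_t$, there arrive $N$ buyers, of whom the $k$-th is adjacent to the last $N-k+1$ sellers of $S_t$.

\smallskip
Let $\Gamma^-$ consist of the first phase alone, and let $\Gamma^+$ consist of both phases. The buyers of round $t$ fit into $S_t$, so the optimum of $\Gamma^-$ is $b:=\sum_tb_t=N(L-1)/2$. The buyers of the second phase have a perfect matching with the sellers, so the optimum of $\Gamma^+$ is $LN$.

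For a deterministic algorithm, let $x_t$ be the fraction of $S_t$ sold in the first phase, and let $W_t$ be the number of sales in $S_t$ in the second phase. The next two lemmas are proved in Appendix~\ref{sec:missing}. Their expectations are over the order of the sellers.

\begin{lemma}\label{lem:phase1}
For every $t$, we have $\E[(x_t-t/L)^+]\le L/(2\sqrt N)$.
\end{lemma}

\begin{lemma}\label{lem:phase2}
For every $t$, we have $\E[W_t]\le N\,\E[1-e^{x_t-1}]+1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ante}]
Run the algorithm on $\Gamma^-$ and $\Gamma^+$ with the same order of the sellers and the same random choices. The two runs agree throughout the first phase. Since no sale is canceled, the buyers of that phase have the same total utility $U$ in both. Let $\J^-$ and $\J^+$ be the two realized indices.

In $\Gamma^-$, consider the coalition of all buyers and all unmatched sellers. Its utility is $U$. Assigning buyers of round $t$ to unmatched sellers of $S_t$ gives a matching of size
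\[
\sum_{t}\min\{b_t,\,N(1-x_t)\}=b-N\sum_t(x_t-t/L)^+.
\]
Therefore
\begin{equation}\label{eq:stop}
b\,\J^-\le U+N\sum_t(x_t-t/L)^+.
\end{equation}
In $\Gamma^+$, consider the coalition of all sellers and all buyers of the second phase. It can generate $LN$, and its utility is the social welfare minus $U$. Therefore
\begin{equation}\label{eq:continue}
LN\,\J^+\le\sum_t(Nx_t+W_t)-U.
\end{equation}

Adding \eqref{eq:stop} and \eqref{eq:continue} eliminates $U$, and with it all the prices. Take expectations over the order and the algorithm's choices. For each fixed order, both indices have expectation at least $\sigma$. For each fixed outcome of the algorithm's random choices, the two lemmas apply. Put $\psi(x):=x+1-e^{x-1}$. On $[0,1]$ we have $0\le\psi'\le1$, so $\psi(x_t)\le\psi(t/L)+(x_t-t/L)^+$. We obtain
\[
\sigma(b+LN)\le N\sum_t\E\bigl[\psi(x_t)+(x_t-t/L)^+\bigr]+L\le N\sum_t\psi(t/L)+L^2\sqrt N+L.
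\]
Now $b+LN=N(3L-1)/2$. Letting $N\to\infty$ and then $L\to\infty$ gives
\[
\sigma\le\frac23\int_0^1\psi(x)\,dx=\frac23\Bigl(\frac12+\frac1e\Bigr)=\frac13+\frac{2}{3e}.\qedhere
\]
\end{proof}

Table~\ref{tab:summary} collects the results of Sections~\ref{sec:pricing} and~\ref{sec:joint}.

\begin{table}[ht]
\centering
\caption{Best worst-case stability index under buyer arrivals. Earlier bounds are from \cite{MGG25}, combined with \cite{FH26} for the value $0.3$. New bounds are in bold, and single values are exact.}
\label{tab:summary}
\medskip
\small
\begin{tabular}{l|c|c}
Setting & Earlier & This article\\ \hline
Given matching with $\lambda\ge\ell$, all levels & $[\ell/2,\ \ell]$ & $\boldsymbol{\max\{\ell/2,\ \ell-1/3\}}$\\
Free disposal, ex-post, subject to $\lambda^{\post}\ge1/2$ & $[1/4,\ 1/2]$ & $\boldsymbol{3/7}$\\
Free disposal, ex-post & $[1/4,\ 1/2]$ & $[\boldsymbol{3/7},\ \boldsymbol{0.469}]$\\
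Free disposal, ex-ante and average & $[0.3,\ 1-1/e]$ & $[\boldsymbol{3/7},\ 1-1/e]$\\
Vertex weights without disposal, ex-ante & $[1/2,\ 1-1/e]$ & $[1/2,\ \boldsymbol{0.579}]$
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

We determined the stability that online pricing can guarantee for a matching of known quality under buyer arrivals. Equal splitting is optimal up to an optimality ratio of $2/3$, and beyond that point the loss is an additive $1/3$. With free disposal, the same method gives the exact ex-post index $3/7$ for algorithms with the optimal ex-post welfare guarantee.

Several gaps remain in Table~\ref{tab:summary}. We do not know whether an algorithm with free disposal can exceed $3/7$ ex post by accepting an optimality ratio below $1/2$. By Theorem~\ref{thm:tradeoff}, a positive answer would mean that no algorithm is optimal for both stability and welfare. The exact ex-ante index with vertex weights is also open, although Theorem~\ref{thm:ante} separates it from both the average index and the competitive ratio.

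\appendix

\section{Missing proofs}\label{sec:missing}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
For $\beta\in\mathbb{R}_+^S$, put $\pi_i(\beta):=\max_{j\in S}(r_{i,j}-\beta_j)^+$. Duality for the assignment problem with two copies of each buyer of $X$ gives
\[
f_r(X)=\min_{\beta\in\mathbb{R}_+^S}\Bigl\{\sum_{j\in S}\beta_j+2\sum_{i\in X}\pi_i(\beta)\Bigr\}.
\]
Let $\beta$ and $\beta'$ be minimizers for two sets $X$ and $X'$. Their coordinatewise maximum $\beta\vee\beta'$ and minimum $\beta\wedge\beta'$ add up to $\beta+\beta'$, and satisfy
\[
\pi_i(\beta\vee\beta')\le\min\{\pi_i(\beta),\pi_i(\beta')\},\qquad \pi_i(\beta\wedge\beta')=\max\{\pi_i(\beta),\pi_i(\beta')\}.
\]
Using $\beta\vee\beta'$ for $X\cup X'$ and $\beta\wedge\beta'$ for $X\cap X'$, we obtain
\[
f_r(X\cup X')+f_r(X\cap X')\le f_r(X)+f_r(X').
\]
For $i\in X$, apply this inequality to the sets $X\cap[i]$ and $[i-1]$. It gives
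\[
\Delta_i(r)\le f_r(X\cap[i])-f_r(X\cap[i-1]).
\]
The right-hand sides sum to $f_r(X)$ over $i\in X$. For $X=B$, each of these inequalities is an equality by definition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase1}]
Let $y_t$ be the fraction of $R_t$ sold by the end of round $t$. Condition on the sets $S_1,\dots,S_{t-1}$. They determine the run up to the end of round $t$, while $S_t$ is a uniformly random $N$-element subset of $R_t$. No seller of $S_t$ has a neighbor in a later round of the first phase. Hence $Nx_t$ is conditionally hypergeometric, with mean $Ny_t$ and variance at most $N/4$. It follows that
\begin{equation}\label{eq:hyper}
\E|x_t-y_t|\le\frac{1}{2\sqrt N}.
\end{equation}
We have $y_1\le b_1/(LN)\le1/L$. For $t<L$, counting the sold houses in $R_{t+1}$ gives
\[
(L-t)\,y_{t+1}\le(L-t+1)\,y_t-x_t+\frac{b_{t+1}}{N}.
\]
Since $b_{t+1}/N\le(L-t)/L$ and $L-t\ge1$, this implies $y_{t+1}\le y_t+|x_t-y_t|+1/L$. By induction,
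\[
x_t\le y_t+|x_t-y_t|\le\frac tL+\sum_{s=1}^{t}|x_s-y_s|.
\]
The lemma follows from \eqref{eq:hyper}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase2}]
We adapt the usual analysis of the triangular instance \cite{KVV90} to a partly sold block. Condition on all the blocks as sets, and on the internal orders of the blocks other than $S_t$. This determines the first phase, including $x_t$, and leaves the order of $S_t$ uniform. The seller in position $m$ of $S_t$ is thus unmatched after the first phase with probability $1-x_t$.

The decision on the $k$-th second-phase buyer of this block depends only on the first $k-1$ positions of the order. Given those positions, the other $N-k+1$ sellers are in uniformly random order. For $m\ge k$, she is therefore matched to position $m$ with probability at most $1/(N-k+1)$. For $m<k$, that position is not her neighbor. Consequently, position $m$ is sold in the second phase with probability at most
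\[
\min\Bigl\{1-x_t,\ \sum_{k=1}^{m}\frac1{N-k+1}\Bigr\}\le\varphi(m/N),\qquad\text{where }\varphi(s):=\min\{1-x_t,\,-\ln(1-s)\}
\]
and $\varphi(1):=1-x_t$. The function $\varphi$ is nondecreasing and takes values in $[0,1]$, so the conditional expectation of $W_t$ is at most
\[
\sum_{m=1}^N\varphi(m/N)\le N\int_0^1\varphi(s)\,ds+1=N\int_0^{1-x_t}e^{-\theta}\,d\theta+1=N\bigl(1-e^{x_t-1}\bigr)+1.
\]
Taking expectations completes the proof.
\end{proof}

\end{document}
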